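# THE DIVERGENT MULTIPLIERS OF THE RELAXATION METHOD FOR ENTROPY AND THEIR DEPENDENCE ON THE ORDER OF THE RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Bregman's relaxation method [1] minimizes $\sum x_j\ln x_j$ subject to $Ax=b$, $x\ge0$, by projecting onto one equation at a time. Along with the vectors $x^n$ it produces multipliers $u^n$, and it is remarked in [1] that a limit point of the multipliers, when there is one, solves the dual problem. If some variable is zero at every feasible point, the $x^n$ still converge, but the $u^n$ have no limit point. We ask what the multipliers do in this case, and how fast each vanishing variable tends to zero. We also ask whether the relaxation control, which does not affect the limit, affects these rates.

We assume that every equation contains a variable which is positive at some feasible point. This holds whenever all $b_i\ne0$. For the cyclic control, and almost surely for the uniform random control, we prove that after $n$ cycles
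$$u^n=-d_1\ln n-d_2\ln\ln n-\dots+u^\infty+o(1),$$
with finitely many terms. Every vanishing variable is therefore asymptotic to a constant times a product of powers of $n,\ln n,\ln\ln n,\dots$. For the cyclic control the $d_l$ solve variational inequalities which in general are not symmetric, and reversing the order of the equations can change an exponent from $1$ to an arbitrarily large number. The distance from the solution is asymptotic to $L/n$. For $m$ equations the order can change $L$ by a factor of at most $1/\sin^2(\pi/m)$, and this factor is attained. For transport restrictions the powers of $n$ are given by a simple least-squares problem.

When a positive feasible point exists, convergence is geometric [2, 3]. The boundary case has been studied mainly for transport restrictions, that is, for the Sheleikhovskii–Sinkhorn method. It is known that geometric convergence then fails, and there are bounds on the total error of order $1/n$ or close to it [4–7]. We do not claim this order as new. These works, and the general bounds in [8], do not, to our knowledge, determine the individual exponents.

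The closest earlier results concern gradient descent. Soudry et al. [9] showed that for an exponential loss and separable data the iterates grow like $\ln n$ times the maximum-margin vector, with iterated logarithms in degenerate cases and a bounded remainder. Ji and Telgarsky [10] treated data which are only partly separable. We borrow the recursion on degenerate restrictions from [9] and the splitting of the variables from [10]. What is new here is the treatment of exact projections, the non-symmetric problem which replaces the maximum-margin problem, the convergence of the remainder without any assumption of general position, and the sharp bound on the effect of the order.

## 1. The asymptotic behaviour of trajectories for a sum of exponentials

Below, $C$ and $\gamma$ denote positive constants which may change from line to line, and $f\asymp g$ means $\gamma g\le f\le Cg$. We put $\ln_0t=t$ and $\ln_{l+1}t=\ln(\ln_lt)$.

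Let finitely many vectors $a_j$ and a vector $b$ be given in a finite-dimensional Euclidean space $E$, together with numbers $c_j>0$. Put
$$x_j(u)=c_j\exp(a_j,u),\qquad \varphi(u)=\sum_jx_j(u)-(b,u).$$
We assume that $R=\{x\ge0\mid\sum x_ja_j=b\}$ is not empty. Let $B$ be the set of indices $j$ such that $x_j>0$ at some point of $R$, and let $J$ consist of the other indices. By convexity, some $\bar x\in R$ is positive on all of $B$. Define
$$K=\{k\in E\mid (a_j,k)=0,\ j\in B\},\qquad P=\{k\in K\mid (a_j,k)\ge1,\ j\in J\},$$
and let $\Pi$ be the orthogonal projection onto $K$.

The set $P$ is not empty. Indeed, the maximum of $\sum_Jx_j$ over $R$ is zero. By the duality theorem of linear programming there is a $k$ with $(b,k)=0$, $(a_j,k)\ge1$ on $J$ and $(a_j,k)\ge0$ on $B$. Since $(b,k)=\sum_B\bar x_j(a_j,k)$, we have $k\in K$.

The function
$$\varphi_B(u)=\sum_{j\in B}x_j(u)-(b,u)=\sum_{j\in B}\big(x_j(u)-\bar x_j(a_j,u)\big)$$
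is unchanged by translations along $K$. On $K^\perp$ it has a positive definite Hessian and compact level sets. Let $u^*$ be its minimum point in $K^\perp$, and put $x_j^*=x_j(u^*)$ on $B$ and $x_j^*=0$ on $J$. Then $x^*\in R$. Moving from $u^*$ in a direction belonging to $-P$, we see that $\inf\varphi=\varphi_B(u^*)$. We shall use the quantities
$$F=\varphi-\inf\varphi,\qquad z(u)=u-\Pi u-u^*,\qquad \xi(u)=\sum_{j\in J}x_j(u),\qquad \rho=|z|+\xi .$$
Note that
$$\Pi\nabla\varphi(u)=\sum_{j\in J}x_j(u)\,\Pi a_j. \tag{1.1}$$

**Lemma 1**

On any set $\{F\le\text{const}\}$ all the $x_j$ are bounded, those with $j\in B$ are bounded away from zero, and
$$F-\xi\asymp|z|^2,\qquad |\nabla\varphi|\asymp\rho,\qquad F\le C\rho .$$

*Proof.* We have $F=[\varphi_B(u^*+z)-\varphi_B(u^*)]+\xi$, and both terms are non-negative. Hence $\xi$ is bounded, and $z$ lies in a compact convex subset of $K^\perp$. On this subset the Hessian of $\varphi_B$ lies between two positive multiples of the identity. Therefore the first term is $\asymp|z|^2$, and $|\nabla\varphi_B|\asymp|z|$.

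This gives all the statements except $\rho\le C|\nabla\varphi|$. For a fixed $k\in P$, (1.1) gives $(k,\nabla\varphi)\ge\xi$. Thus $\xi\le C|\nabla\varphi|$, and then $|z|\le C|\nabla\varphi_B|\le C|\nabla\varphi|$.

Now let $T$ be a linear operator on $E$ such that $(k,Tk)>0$ for all non-zero $k\in K$. The restriction $W$ of $\Pi T$ to $K$ is invertible. We call the collection $(E,a_j,c_j,b,T)$ a *system*.

Suppose that $J$ is not empty. By Stampacchia's theorem [11], a variational inequality with a positive definite, not necessarily symmetric, linear operator has exactly one solution on any non-empty closed convex set. So there is exactly one $d$ such that
$$d\in P,\qquad (k-d,Td)\ge0\quad\text{for all }k\in P. \tag{1.2}$$
Put $J_1=\{j\in J\mid(a_j,d)=1\}$. By Farkas' lemma, a point $d\in P$ satisfies (1.2) if and only if
$$Wd=\sum_{j\in J_1}\bar y_j\,\Pi a_j\quad\text{for some }\bar y_j\ge0. \tag{1.3}$$

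We can therefore form the *derived system*. Its space is $K$, its vectors are $\Pi a_j$ $(j\in J_1)$, its numbers are $c_j'=c_j\exp(a_j,u^*)$, its right-hand side is $Wd$, and its operator is $W$.

Since $Wd\ne0$, the set $B$ of the derived system is not empty. Hence its set $J$ is a proper subset of the original $J$, and its subspace $K$ does not contain $d$. We repeat the construction until $J$ becomes empty. This gives vectors
$$d_1=d,\ d_2,\ \dots,\ d_r\in K,\qquad r\le\min(|J|,\dim K),$$
which depend only on the $a_j$, on $b$ and on $T$. If $J$ is empty from the start, we put $r=0$.

A locally absolutely continuous curve $u(t)$, $t\ge t_0$, will be called an *admissible trajectory* if, for some $\delta>0$, it satisfies the following conditions.

I. $F(u(t))=O(1/t)$.

II. $\int_t^\infty\rho(u(\tau))^2\,d\tau=O(t^{-\delta})$.

III. $\Pi T\,u'(t)=-\Pi\nabla\varphi(u(t))+h(t)$, where $\int_t^\infty|h|=O(t^{-\delta})$.

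**Lemma 2**

For every admissible trajectory there is a vector $u^\infty$ such that
$$u(t)=-\sum_{l=1}^rd_l\ln_lt+u^\infty+o(1). \tag{1.4}$$
If $J$ is not empty, the limits $y_j=\lim t\,x_j(u(t))$, $j\in J$, exist. They are zero outside $J_1$, and
$$\sum_{j\in J}y_j\Pi a_j=Wd,\qquad \sum_{j\in J}y_j=(d,Td). \tag{1.5}$$

*Proof.* 1. By condition I and Lemma 1, $z\to0$ and $\xi=O(1/t)$. Put $v=W^{-1}\Pi T(u-u^*)$. Since $u-u^*=\Pi u+z$, we have $v=\Pi u+W^{-1}\Pi Tz$, and so
$$u=u^*+v+O(|z|). \tag{1.6}$$
If $J$ is empty, then $Wv'=h$ by (1.1) and condition III, so that $v$ and $u$ converge. We proceed by induction on $|J|$.

For $j\in J$ put $\eta_j=c_j'\exp(a_j,v)$. By (1.6), $\eta_j=x_j(u)(1+O(|z|))$. Hence $\eta_j=O(1/t)$, and
$$Wv'=-\sum_{j\in J}\eta_j\Pi a_j+h_1,\qquad |h_1|\le|h|+C\rho^2 .$$

2. We pass to the time $s=\ln t$. Put $\zeta(s)=v(e^s)+sd$ and $w_j=(a_j,d)\ge1$. The functions
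$$Y_j(s)=t\eta_j=c_j'\exp\big((a_j,\zeta)-(w_j-1)s\big) \tag{1.7}$$
are bounded. We have
$$W\zeta'=-g+h_2,\qquad g=\sum_{j\in J}Y_j\Pi a_j-Wd,$$
where $h_2(s)=e^sh_1(e^s)$. Conditions II and III give $\int_s^\infty|h_2|=O(e^{-\delta s})$.

Consider
$$V(s)=\sum_{j\in J}Y_j-(Wd,\zeta),$$
which is Volterra's Lyapunov function in this setting. By (1.3) and (1.7), $(Wd,\zeta)=\sum_{J_1}\bar y_j\ln(Y_j/c_j')$, so $V$ is bounded below. Since $g$ is bounded and $W^{-1}$ is positive definite,
$$V'=(g,\zeta')-\sum_{j\in J}(w_j-1)Y_j\le-\gamma|g|^2+C|h_2| .$$
Thus $\int^\infty|g|^2<\infty$, and the Cauchy–Schwarz inequality gives $\zeta(s)=O(\sqrt s)$. By (1.7), the $Y_j$ with $j\notin J_1$ tend to zero exponentially.

3. Let $\varphi_1$ and $F_1$ be the functions $\varphi$ and $F$ of the derived system. By step 2, for some $\delta_1>0$,
$$W\zeta'=-\nabla\varphi_1(\zeta)+h_3,\qquad\int_s^\infty|h_3|=O(e^{-\delta_1s}), \tag{1.8}$$
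and $\nabla\varphi_1(\zeta)$ is bounded. Along $\zeta$ we therefore have $F_1'\le-\gamma|\nabla\varphi_1|^2+C_1|h_3|$ for some constant $C_1$. In particular $F_1$ is bounded, and Lemma 1 applies. The positive function
$$H(s)=F_1(\zeta(s))+C_1\int_s^\infty|h_3|+e^{-\delta_1s}$$
satisfies
$$H'\le-\gamma|\nabla\varphi_1|^2-\delta_1e^{-\delta_1s},\qquad H\le C\big(|\nabla\varphi_1|+e^{-\delta_1s}\big).$$
Hence $H'\le-\gamma H^2$ for $s\ge0$, and $H=O(1/s)$. Also $\int_s^\infty|\nabla\varphi_1|^2\le CH(s)$. Together with Lemma 1 and (1.8), this shows that $\zeta$ is an admissible trajectory of the derived system.

4. By the induction hypothesis,
$$\zeta(s)=-\sum_{l=2}^rd_l\ln_{l-1}s+\text{const}+o(1).$$
By (1.6), $u(t)=u^*-d\ln t+\zeta(\ln t)+o(1)$, and (1.4) follows.

Since $F_1\to0$, the vector $(Y_j)_{j\in J_1}$ converges to the point $x^*$ of the derived system. This gives the existence of the $y_j$ and the first equation in (1.5). Taking its scalar product with $d$ gives the second.

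## 2. The relaxation method when the solution lies on the boundary

Let $A=\|a_{ij}\|$ have $m$ rows and columns $a_1,\dots,a_p$. We apply the notation of Section 1 with $E=E^m$ and $c_j=x_j^0$, where $x^0>0$ is the initial point. Throughout this section we suppose that $R$ and $J$ are not empty, and that the following condition holds.

(N) Every row of $A$ has a non-zero entry in a column belonging to $B$.

A row with $b_i\neq0$ has such an entry automatically.

The distance is
$$D(x,y)=\sum_j\big(y_j-x_j+x_j\ln(x_j/y_j)\big).$$
The $D$-projection onto the $i$-th equation multiplies each $x_j$ by $\exp(\lambda a_{ij})$, with $\lambda$ chosen so that this equation holds [1]. The multiplier $u_i$, initially zero, is increased by $\lambda$. Thus the current point is $x(u)$. Since $\nabla\varphi(u)=Ax(u)-b$, each step minimizes $\varphi$ exactly in one coordinate.

Direct substitution gives $F(u)=D(x^*,x(u))$, and also $D(x,x^0)=D(x,x^*)+D(x^*,x^0)$ for $x\in R$. So $x^*$ minimizes $D(x,x^0)$ over $R$. When $x_j^0=e^{-1}$, it minimizes $\sum x_j\ln x_j$.

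Put
$$G=\sum_{j\in B}x_j^*\,a_ja_j^{\mathsf T},\qquad \Lambda=\operatorname{diag}(G_{11},\dots,G_{mm}),\qquad \|k\|^2=(k,\Lambda k).$$
The kernel of $G$ is $K$. By (N), $\|\cdot\|$ is a norm. We denote the coordinate vectors by $e_i$.

**Lemma 3**

On the set $\{F\le F(0)\}$ every step $u\mapsto u+\lambda e_i$ is well defined. With constants depending only on $A$, $b$ and $x^0$, we have $\rho\le C\rho(u)$ along the step, and
$$F(u)-F(u+\lambda e_i)\asymp\lambda^2\asymp(\partial_i\varphi(u))^2, \tag{2.1}$$
$$\nabla\varphi(u+\lambda e_i)=\nabla\varphi(u)+\lambda Ge_i+O(\rho(u)^2). \tag{2.2}$$

*Proof.* By Lemma 1 and (N), $\partial_i^2\varphi=\sum_ja_{ij}^2x_j$ lies between two positive constants on this set. Hence the minimum on each coordinate line exists and is unique, and (2.1) holds. In particular $|\lambda|\le C\rho(u)$.

Along the step, $z$ changes by at most $|\lambda|$ and $\xi$ by a bounded factor, so $\rho\le C\rho(u)$. The Hessian $\sum x_ja_ja_j^{\mathsf T}$ of $\varphi$ is equal to $G+O(\rho)$, and this gives (2.2).

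From now on the superscript $n$ refers to the state after $n$ *cycles* of $m$ steps each.

**Theorem 1**

Let $R$ and $J$ be non-empty, let (N) hold, and let the equations be taken cyclically in the order $1,\dots,m$. Let $T$ be the lower triangular part of $G$, including the diagonal, and let $d=d_1,\dots,d_r$ be the vectors constructed in Section 1. Then there are a vector $u^\infty$ and numbers $C_j>0$ such that
$$u^n=-\sum_{l=1}^rd_l\ln_ln+u^\infty+o(1),\qquad x_j^n\sim C_j\prod_{l=1}^r(\ln_{l-1}n)^{-(a_j,d_l)}. \tag{2.3}$$
Moreover, $n(x^n-x^*)$ converges, and
$$n(u^{n+1}-u^n)\to-d,\qquad n(Ax^n-b)\to Td,\qquad nD(x^*,x^n)\to\tfrac12\|d\|^2. \tag{2.4}$$

*Proof.* 1. Since $T+T^{\mathsf T}=G+\Lambda$, we have $(k,Tk)=\frac12\|k\|^2$ on $K$. So $T$ satisfies the requirement of Section 1.

Put $\Delta^n=u^{n+1}-u^n$, and let $F_n,\rho_n,\xi_n,z^n$ be the values at $u^n$. The $i$-th component of $\Delta^n$ is the $i$-th step of the cycle, and $\partial_i\varphi=0$ after that step. Applying Lemma 3 at each step, we obtain $|\Delta^n|\le C\rho_n$ and
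$$T\Delta^n=-\nabla\varphi(u^n)+O(\rho_n^2). \tag{2.5}$$
The Hessian of $\varphi$ is bounded on $\{F\le F(0)\}$, so the same vanishing of $\partial_i\varphi$ gives $|\nabla\varphi(u^n)|\le C|\Delta^n|$. By (2.1) and Lemma 1,
$$F_n-F_{n+1}\ge\gamma|\Delta^n|^2\ge\gamma\rho_n^2\ge\gamma F_n^2 .$$
Consequently $F_n=O(1/n)$ and $\sum_{l\ge n}\rho_l^2=O(1/n)$.

2. Let $u(t)$ interpolate the points $u^n$ linearly. For $n\le t\le n+1$ we have $F(u(t))\le F_n$ by convexity, and $\rho(u(t))\le C\rho_n$. By (1.1),
$$\Pi\nabla\varphi(u(t))-\Pi\nabla\varphi(u^n)=O(\xi_n|\Delta^n|)=O(\rho_n^2).$$
With (2.5), this shows that $u(t)$ is admissible. Lemma 2 gives (2.3), the convergence of $nx_j^n$ for $j\in J$, and $n\xi_n\to\frac12\|d\|^2$.

3. We have $\nabla\varphi(u^n)=Gz^n+\sum_Jx_j^na_j+O(\rho_n^2)$. Hence, by (2.5),
$$z^{n+1}=Qz^n-(I-\Pi)T^{-1}\sum_{j\in J}x_j^na_j+O(\rho_n^2), \tag{2.6}$$
where $Q=(I-\Pi)(I-T^{-1}G)$ acts on $K^\perp$. For $f=-T^{-1}Gz$ we have the usual Gauss–Seidel identity
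$$(z+f,G(z+f))=(z,Gz)-2(f,Tf)+(f,Gf)=(z,Gz)-\|f\|^2 .$$
If $z\in K^\perp$ is non-zero, so is $f$. Thus $Q$ is a strict contraction of $K^\perp$ in the norm $|z|_G=(z,Gz)^{1/2}$.

Since $z^n\to0$ and $\xi_n=O(1/n)$, (2.6) gives $|z^{n+1}|_G\le\theta|z^n|_G+O(1/n)$ for large $n$, with $\theta<1$. Hence $z^n=O(1/n)$. Multiplying (2.6) by $n$, we obtain
$$(n+1)z^{n+1}=Q(nz^n)+\text{const}+o(1),$$
so $nz^n$ converges.

It follows that $n(x^n-x^*)$ and $n\nabla\varphi(u^n)$ converge, and by (2.5) so does $n\Delta^n$. By (2.3) the last limit must be $-d$, and then (2.5) gives the second limit in (2.4). Finally, $F_n=\xi_n+O(n^{-2})$ by Lemma 1. The theorem is proved.

**Theorem 2**

Let $R$ and $J$ be non-empty and let (N) hold. Suppose that the indices of the equations are chosen independently and uniformly from $\{1,\dots,m\}$. Then (2.3) holds almost surely, with random $u^\infty$ and $C_j$, and with the $d_l$ constructed from $T=\Lambda$. In particular $d_1$ is the point $d^0$ of $P$ with the least norm $\|\cdot\|$. Almost surely,
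$$nD(x^*,x^n)\to\|d^0\|^2 .$$

*Proof.* 1. In this proof the subscript $l$ numbers single steps. With conditional probability $1/m$, a step uses the first index for which $|\partial_i\varphi|$ is greatest. In that event, by (2.1) and Lemma 1,
$$F_l-F_{l+1}\ge\gamma\rho_l^2\ge\gamma F_l^2,$$
so that $1/F$ increases by at least $\gamma$. These events are independent, and $F$ never increases. By the strong law of large numbers, $F_l=O(1/l)$ almost surely.

Taking expectations gives $\mathsf EF_l-\mathsf EF_{l+1}\ge\gamma\,\mathsf E\rho_l^2\ge\gamma(\mathsf EF_l)^2$. Hence $\mathsf EF_l=O(1/l)$ and
$$\mathsf E\sum_{l\ge N}\rho_l^2=O(1/N). \tag{2.7}$$

2. If the index $i$ is chosen, the $i$-th component of (2.2) gives
$$\Lambda(u_{l+1}-u_l)=-\tfrac1m\nabla\varphi(u_l)+M_l+O(\rho_l^2),\qquad M_l=\tfrac1m\nabla\varphi(u_l)-\partial_i\varphi(u_l)e_i .$$
The $M_l$ are martingale differences, and $|M_l|\le C\rho_l$. By (2.7) the sums $Z_l=\sum_{l'\ge l}M_{l'}$ converge almost surely, and Doob's inequality gives $\mathsf E\sup_{l\ge N}|Z_l|^2=O(1/N)$. Applying Markov's inequality and the Borel–Cantelli lemma along $N=2,4,8,\dots$, we find that almost surely
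$$\sum_{l\ge N}\rho_l^2=O(N^{-1/2}),\qquad |Z_l|=O(l^{-1/4}). \tag{2.8}$$

3. Put $\tilde u_l=u_l+W^{-1}\Pi Z_l$. This correction lies in $K$. It leaves $z$ unchanged and multiplies each $x_j$, $j\in J$, by $1+O(l^{-1/4})$. We have
$$\Pi\Lambda(\tilde u_{l+1}-\tilde u_l)=-\tfrac1m\Pi\nabla\varphi(u_l)+O(\rho_l^2).$$
Interpolate linearly, with $\tilde u(l/m)=\tilde u_l$. Conditions I and II follow from step 1 and (2.8). By (1.1), condition III holds with $h=O(\rho_l^2+l^{-5/4})$ on the $l$-th interval. So the trajectory is admissible with $\delta=1/4$.

Lemma 2 gives (2.3) and $(l/m)\,\xi_l\to(d,\Lambda d)$. For $T=\Lambda$, (1.2) is the condition for $d$ to have the least norm in $P$.

4. Fix $\theta\in(0,1)$. By (2.8), among the steps between $\theta l$ and $l$ there is one at which $|z|^2=O(l^{-3/2})$. Since $F$ is non-increasing and $F=\xi+O(|z|^2)$, we get $\limsup(l/m)F_l\le\|d^0\|^2/\theta$. As $F\ge\xi$, letting $\theta\to1$ completes the proof.

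*Note 1.* Under either control, (2.3) shows that $x_j^{2n}/x_j^n\to2^{-(a_j,d)}$. This limit is $1$ on $B$ and at most $1/2$ on $J$, so the relaxation sequence itself separates the two sets. Also $(u^n-u^{2n})/\ln2\to d$. The vector $d$ certifies that the variables in $J$ must vanish, since $(b,d)=0$, $(a_j,d)=0$ on $B$ and $(a_j,d)\ge1$ on $J$. Under the cyclic control, $2x^{2n}-x^n=x^*+o(1/n)$.

*Note 2.* Condition (N) cannot be omitted. For the equations $x_1=2x_2$ and $2x_1=x_2$, successive steps take $(2t,t)$ to $2^{-1/3}(t,2t)$ and then to $2^{-2/3}(2t,t)$. Here the decay is geometric and the multipliers grow linearly.

## 3. The influence of the order of the restrictions

We keep the assumptions of Theorem 1. The objects $x^*$, $P$ and $\|\cdot\|$ do not depend on the order of the equations, but $T$ does. In particular, reversing the order replaces $T$ by $T^{\mathsf T}$.

Suppose that the cycle is divided into $q$ groups of consecutive equations, in such a way that no variable enters two equations of one group. We can always take $q=m$. When a table is fitted to $q$ marginal tables, each marginal table forms a group. Necessarily $q\ge2$, since otherwise $G=\Lambda$ and $K=\{0\}$, which is impossible when $J$ is not empty.

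Put $S=T-T^{\mathsf T}$. The next lemma is a form of the classical isoperimetric inequality for polygons (cf. [12]).

**Lemma 4**

For all $k,k'\in K$,
$$|(k,Sk')|\le\cot(\pi/q)\,\|k\|\,\|k'\| .$$

*Proof.* Let $g_i=(a_{ij}\sqrt{x_j^*})_{j\in B}$, so that $G_{il}=(g_i,g_l)$. Let $p_\nu$ be the sum of the vectors $k_ig_i$ over the $\nu$-th group, and define $p'_\nu$ in the same way from $k'$.

Since $k\in K$, we have $\sum p_\nu=0$. The $g_i$ within one group are orthogonal, so
$$\sum_\nu|p_\nu|^2=\|k\|^2,\qquad (k,Sk')=\sum_{\nu,\mu}\operatorname{sgn}(\nu-\mu)\,(p_\nu,p'_\mu).$$
By the Cauchy–Schwarz inequality over $j\in B$, it is enough to consider scalar sequences $p$ and $p'$ with zero sum.

Put $s_\nu=p'_1+\dots+p'_\nu$, so that $s_0=s_q=0$. Let $U$ be the cyclic shift $(Us)_\nu=s_{\nu-1}$. Then $p'=(I-U)s$ and
$$\sum_\mu\operatorname{sgn}(\nu-\mu)p'_\mu=s_{\nu-1}+s_\nu .$$
So, on sequences with zero sum, our bilinear form is that of the operator
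$$(I+U)(I-U)^{-1}. \tag{3.1}$$
This operator is normal, and its eigenvalues have moduli $|\cot(\pi l/q)|$, $l=1,\dots,q-1$. The lemma follows.

**Theorem 3**

Under the assumptions of Theorem 1, put $L=\lim nD(x^*,x^n)$ and $L_0=\frac12\min_{k\in P}\|k\|^2$. If the cycle is divided into $q$ groups as above, then
$$L_0\le L\le\frac{L_0}{\sin^2(\pi/q)}. \tag{3.2}$$
If $q=2$, then $d=d^0$.

For every $m\ge3$ there is a problem with $m$ equations and three variables in which one order attains the upper bound, with $q=m$, and the reverse order attains the lower bound. The problem can be chosen so that one variable is asymptotic to $Cn^{-w}$ in the first order, with $w$ as large as we please, and to $C'/n$ in the second.

*Proof.* 1. The lower bound holds because $L=\frac12\|d\|^2$ and $d\in P$.

Give $K$ the scalar product $\langle k,k'\rangle=(k,\Lambda k')$. Let $\hat S$ be the skew-symmetric operator on $K$ defined by $\langle k,\hat Sk'\rangle=(k,Sk')$. Since $2T=G+\Lambda+S$, we have $2(k,Tk')=\langle k,(I+\hat S)k'\rangle$ on $K$. Putting $k=d^0$ in (1.2) and using Lemma 4, we obtain
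$$\|d\|^2\le\langle d^0,(I+\hat S)d\rangle\le\|d^0\|\big(\|d\|^2+\|\hat Sd\|^2\big)^{1/2}\le\frac{\|d^0\|\,\|d\|}{\sin(\pi/q)} .$$
This proves (3.2). For $q=2$ it gives $\|d\|=\|d^0\|$, and hence $d=d^0$.

2. Put $\alpha_i=\cos(2\pi i/m)$, $\beta_i=\sin(2\pi i/m)$ and $\sigma=\cot(\pi/m)$, and take $\kappa>\sigma$. Consider the equations
$$x_0+\alpha_ix_1+(\alpha_i-\kappa\beta_i)x_2=1\qquad(i=1,\dots,m).$$
Their only solution is $(1,0,0)$. Thus $J=\{1,2\}$, all entries of $G$ are equal to $1$, $\Lambda=I$, and $K=\{k\mid\sum k_i=0\}$.

The vectors $\alpha$ and $\beta$ lie in $K$, are orthogonal, and have squared length $m/2$. By (3.1), $\hat S\alpha=\sigma\beta$ and $\hat S\beta=-\sigma\alpha$. The columns in $J$ are $a_1=\alpha$ and $a_2=\alpha-\kappa\beta$. The point $2\alpha/m$ has the least norm in the half-space $(a_1,k)\ge1$, and it lies in $P$. So $d^0=2\alpha/m$ and $L_0=1/m$.

In the order $1,\dots,m$ we have $W=\frac12(I+\hat S)$. The vector $d=\frac2m(\alpha-\sigma\beta)$ satisfies
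$$(a_1,d)=1,\qquad(a_2,d)=1+\kappa\sigma,\qquad Wd=\frac{1+\sigma^2}{m}\,a_1 .$$
By (1.3) it solves (1.2), and $r=1$. Hence $L=(1+\sigma^2)/m=L_0/\sin^2(\pi/m)$, and $x_2^n\sim Cn^{-1-\kappa\sigma}$.

In the reverse order $W=\frac12(I-\hat S)$. We have $(a_1,d^0)=(a_2,d^0)=1$ and
$$Wd^0=\frac1m\Big[\Big(1-\frac\sigma\kappa\Big)a_1+\frac\sigma\kappa\,a_2\Big].$$
Hence $d=d^0$ and $L=L_0$. By (1.5), $x_2^n\sim\sigma/(\kappa mn)$. Since $\kappa$ can be arbitrarily large, the theorem is proved.

*Note 3.* By Theorem 2, the constant for the random control is $2L_0$. So the cyclic constant is exactly half the random one when $q=2$, and is never greater than it when $q\le4$. With $m$ equations it can be greater by the factor $1/(2\sin^2(\pi/m))\sim m^2/(2\pi^2)$, and by no more. A gap of order $m^2$ between cyclic and random coordinate descent for quadratic functions was found by Sun and Ye [13], using a matrix close to the $G$ of our example.

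We conclude with two examples.

1. Consider the transport restrictions
$$\sum_jx_{ij}=s_i>0,\qquad\sum_ix_{ij}=t_j>0,$$
where the variables are indexed by a given set of cells. Suppose that the restrictions are consistent and that $J$ is not empty. The method normalizes all the rows and then all the columns, so $q=2$.

The cells of $B$ form a bipartite graph on the rows and columns. Let $\nu(i)$ and $\nu'(j)$ be the connected components containing row $i$ and column $j$. Let $\mu_\nu$ be the sum of the $s_i$ in component $\nu$, which is also the sum of the $t_j$ in it.

A vector $k\in K$ takes some value $h_\nu$ on the rows of component $\nu$, and the value $-h_\nu$ on its columns. The diagonal entries of $G$ are the $s_i$ and $t_j$, so $\frac12\|k\|^2=\sum\mu_\nu h_\nu^2$. By Theorem 3, the vector $d$ corresponds to the solution $h$ of the following problem: to minimize
$$\sum_\nu\mu_\nu h_\nu^2$$
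subject to
$$h_{\nu(i)}-h_{\nu'(j)}\ge1\qquad\text{for }(i,j)\in J .$$
For every positive initial table, Theorem 1 gives
$$x_{ij}^n=n^{-(h_{\nu(i)}-h_{\nu'(j)})+o(1)},\qquad D(x^*,x^n)\sim\frac1n\sum_\nu\mu_\nu h_\nu^2 .$$

For instance, take the upper triangular $N\times N$ table, $N\ge2$, with all $s_i=t_j=1$. Its limit is the identity matrix, and the components are the diagonal cells. For $h_i=(N+1)/2-i$ the active restrictions are those with $j=i+1$. Equation (1.3) becomes $y_i-y_{i-1}=h_i$, with $y_0=y_N=0$. Its solution $y_i=i(N-i)/2$ is positive for $0<i<N$. So this $h$ is the solution, $r=1$, and
$$x_{ij}^n\sim C_{ij}\,n^{-(j-i)},\qquad x_{i,i+1}^n\sim\frac{i(N-i)}{2n},\qquad D(x^*,x^n)\sim\frac{N(N^2-1)}{12n}.$$

2. Iterated logarithms of every depth occur, even when all the coefficients are $0$ or $1$. Take the equations
$$x_0+x_1+\dots+x_i=1\qquad(i=0,1,\dots,N)$$
in this order. For $i\ge1$, the $i$-th step divides $x_0,\dots,x_i$ by $1+x_i^n$. Hence
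$$x_j^{n+1}=x_j^n\Big/\prod_{i=j}^N(1+x_i^n)\qquad(1\le j\le N).$$
It follows that
$$\frac1{x_N^{n+1}}=\frac1{x_N^n}+1,\qquad \frac{x_{j+1}^{n+1}}{x_j^{n+1}}=\frac{x_{j+1}^n}{x_j^n}+x_{j+1}^n\quad(1\le j<N).$$
Summing over $n$ and using induction on $l$, we obtain
$$x_{N-l}^n\sim\frac1{n\,\ln n\,\ln_2n\cdots\ln_ln}\qquad(l=0,\dots,N-1).$$
Here $r=|J|=\dim K=N$, so the bound on the number of terms in (2.3) is attained.

## REFERENCES

1. BREGMAN, L.M. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *Zh. vychisl. Mat. mat. Fiz.* 7, 3, 620–631, 1967.

2. IUSEM, A.N. On dual convergence and the rate of primal convergence of Bregman's convex programming method. *SIAM J. Optim.* 1, 401–423, 1991.

3. LUO, Z.-Q. and TSENG, P. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.* 72, 7–35, 1992.

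4. SOULES, G.W. The rate of convergence of Sinkhorn balancing. *Linear Algebra Appl.* 150, 3–40, 1991.

5. ACHILLES, E. Implications of convergence rates in Sinkhorn balancing. *Linear Algebra Appl.* 187, 109–112, 1993.

6. QU, Z., GALICHON, A., GAO, W. and UGANDER, J. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.

7. WANG, G. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. Preprint, 2026.

8. PEYRÉ, G. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.

9. SOUDRY, D., HOFFER, E., NACSON, M.S., GUNASEKAR, S. and SREBRO, N. The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* 19, 70, 1–57, 2018.

10. JI, Z. and TELGARSKY, M. The implicit bias of gradient descent on nonseparable data. *Proc. 32nd Conference on Learning Theory*, 1772–1798, 2019.

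11. KINDERLEHRER, D. and STAMPACCHIA, G. *An Introduction to Variational Inequalities and Their Applications*, Chapter II. Academic Press, New York, 1980.

12. FAN, K., TAUSSKY, O. and TODD, J. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.* 59, 73–90, 1955.

13. SUN, R. and YE, Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185, 487–520, 2021.
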